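# Sharp Error Bounds and Gradient Dominance of $\mathcal H_2$ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a nearly optimal, or nearly stationary, state-feedback gain must be to an $\mathcal H_2$-optimal gain. The plant is a discrete-time linear system with $n$ states and a disturbance matrix of rank $r$. We assume only that the optimum is attained, so the control penalty and the disturbance Gramian may both be singular. With $d=n-r+1$, we prove that on compact sets of stabilizing gains the distance to the optimal set is at most a constant times the power $1/(2d)$ of the excess cost, and at most a constant times the power $1/(2d-1)$ of the gradient norm. Both exponents are sharp. For every plant with $r=1$, and for generic plants with any $r$, we also prove gradient dominance with the sharp exponent $1-1/(2\nu+2)$, where $\nu$ is the corank of the Gramian at the optimal gain. This gives the tight local rate $k^{-1-1/\nu}$ for gradient descent. The bounds extend to distributionally robust costs with nonsingular worst-case covariances.

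## 1. Introduction

A numerical method for controller design stops at a gain whose gradient is small, or whose cost is close to optimal. Whether that gain is close to an optimal one depends on how flat the cost is near its minimizers.

For the linear quadratic regulator (LQR) this is well understood. If the control penalty and the accumulated state covariance are positive definite, the excess cost is bounded by a multiple of the squared gradient norm [2, 3, 4]. This Polyak–Łojasiewicz (PL) inequality yields quadratic growth of the cost and linear convergence of gradient descent.

Singular $\mathcal H_2$ problems fall outside this theory. They arise, for example, when there are more inputs than performance outputs, and they include disturbance decoupling [7]. Their optimal gains have been characterized [5, 6], and Ma and Li [8] observed numerically that a tiny $\mathcal H_2$ norm need not come with exact decoupling. Recently, Sharifi Kolarijani, Mohajerin Esfahani, Keviczky and Sharifi Kolarijani [1] proved that every stationary stabilizing gain is optimal, with no regularity assumption. They also proved the Pythagorean identity
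$$\|G_K\|_{\mathcal H_2}^2-\|G_{K_\star}\|_{\mathcal H_2}^2=\|G_K-G_{K_\star}\|_{\mathcal H_2}^2 ,$$
where $G_K$ is the closed-loop transfer function. Thus the excess cost measures the distance between *closed-loop maps*. The identity does not bound the distance between *gains*, and the stationarity theorem does not cover gradients that are merely small.

General tools give only weak answers. Łojasiewicz's inequalities provide some exponents, but the known effective bounds are exponential in the dimension [11]. Error bounds for linear matrix inequalities [12] concern convexified variables, from which the gain is recovered by inverting a Gramian that may be singular. The closest sharp results are for matrix factorization. Josz and Ouyang [9] found the worst-case gradient exponent $3/4$ for two factors, and Elhishi, Roux and d'Aspremont [10] found $1-1/(2L)$ for $L$ factors. In feedback synthesis there are no independent factors: one gain acts at every step, and it can change only the actuated part of the dynamics.

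In this paper, we ask for the exact worst-case exponents in the setting of [1]. Let $v$ be the $\mathcal H_2$ cost, $v_\star$ its minimum, $\mathcal K_\star$ the set of optimal gains, and $d=n-r+1$. Our **main contributions** are:

- **Sharp error bounds for every plant:** On compact sets of stabilizing gains,
$$\operatorname{dist}(K,\mathcal K_\star)\lesssim (v(K)-v_\star)^{\frac1{2d}},\qquad \operatorname{dist}(K,\mathcal K_\star)\lesssim\|\nabla v(K)\|^{\frac1{2d-1}}$$
(Theorem 3.3). Both exponents are sharp for all $n$ and $r$ (Example 3.4), and the first is attained on an open set of plants (Proposition A.2).

- **Gradient dominance with a singular Gramian:** If $r=1$, or if the plant is generic, then $(v(K)-v_\star)^{1-1/(2\nu+2)}\lesssim\|\nabla v(K)\|$ near any optimal gain whose Gramian has corank $\nu$ (Theorem 4.3). The case $\nu=0$ is the PL inequality. We obtain the worst-case local rate of gradient descent (Corollary 4.5), and show that the corank formula can fail for nongeneric plants with $r=2$ (Example A.3).

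- **Distributionally robust costs:** The same bounds hold for the possibly nonsmooth robust costs of [1] when the worst-case covariances are nonsingular (Corollary 5.1).

Section 2 reduces the problem to a normal form. Sections 3 and 4 prove the error bounds and gradient dominance, Section 5 treats robust costs, and Section 6 discusses limitations.

**Notations.** Matrix norms are Frobenius norms, and $\operatorname{im}$ denotes the range. For an orthogonal projector $\Pi$, we write $\Pi^\perp=I-\Pi$. The gain $K$ always ranges over a fixed compact set of stabilizing gains. We write $a\lesssim b$, or $a=O(b)$, if $a\le cb$ for a constant $c$ that depends only on the plant and that set. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Singular $\mathcal H_2$ synthesis

In this section, we separate the inputs that are penalized from those that are free, and derive two basic estimates.

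### 2.1. The $\mathcal H_2$ cost and its normal form

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad z_t=Cx_t+Du_t, \tag{1}$$
with $x_t\in\mathbf R^n$, $u_t\in\mathbf R^m$, $z_t\in\mathbf R^q$ and $r=\operatorname{rank}E\ge1$. Put $A_K=A+BK$ and $C_K=C+DK$, and let $\mathcal K_{\rm s}$ be the open set of gains for which $A_K$ is Schur. For $K\in\mathcal K_{\rm s}$, define
$$\Phi_K(\lambda)=(\lambda I-A_K)^{-1},\qquad v(K)=\|C_K\Phi_KE\|_{\mathcal H_2}^2,$$
$$X_K=\sum_{t\ge0}(A_K^t)^\top C_K^\top C_KA_K^t,\qquad Y_K=\sum_{t\ge0}A_K^tEE^\top(A_K^t)^\top .$$
The cost is real-analytic, and by [1, Lem. 2.1],
$$\nabla v(K)=2S_KY_K,\qquad S_K=B^\top X_KA_K+D^\top C_K. \tag{2}$$
The cost depends on $E$ only through $EE^\top$, so we may assume that $E$ has $r$ independent columns. Throughout, we assume the following.

**Assumption 2.1** (Attainment). The set $\mathcal K_\star$ of minimizers of $v$ over $\mathcal K_{\rm s}$ is nonempty.

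We abbreviate
$$\delta=(v(K)-v_\star)^{1/2},\qquad g=\|\nabla v(K)\|.$$

We need the costate identity behind [1, Thm. 2.3]. Let $x_t=A_K^tx_0$ and $z_t=C_Kx_t$. Let $(\xi_t,\upsilon_t)$ be a square-summable, disturbance-free state and input trajectory with $\xi_0=0$ and output $\zeta_t$. The Lyapunov equation for $X_K$ gives
$$x_t^\top X_K\xi_t-x_{t+1}^\top X_K\xi_{t+1}=z_t^\top\zeta_t-(S_Kx_t)^\top(\upsilon_t-K\xi_t).$$
Summing over $t$, we get
$$\sum_t z_t^\top\zeta_t=\sum_t(S_Kx_t)^\top(\upsilon_t-K\xi_t). \tag{3}$$

The next lemma is the classical completion of squares [5]. We include the short proof.

**Lemma 2.2** (Completion of squares). *There are $P\succeq0$, $R\succeq0$ and $K_0$, independent of $E$, such that $v_\star=\operatorname{tr}(E^\top PE)$ and*
$$X_K=P+\sum_{t\ge0}(A_K^t)^\top(K-K_0)^\top R(K-K_0)A_K^t,\qquad\forall K\in\mathcal K_{\rm s}. \tag{4}$$

*Proof.* Let $V(x)$ be the infimum of $\sum_t\|z_t\|^2$ over square-summable, disturbance-free trajectories from $x$. Let $\mathcal L\subset\ell_2$ be the space of outputs of such trajectories from $0$. For any $K\in\mathcal K_{\rm s}$, $V(x)$ is the squared distance from $(C_KA_K^tx)_t$ to $\mathcal L$. Hence $V(x)=x^\top Px$ for some $P\succeq0$.

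Put $R=D^\top D+B^\top PB$ and $K_0=-R^+(B^\top PA+D^\top C)$. Bellman's equation gives
$$\|Cx+Du\|^2+V(Ax+Bu)-V(x)=(u-K_0x)^\top R(u-K_0x).$$
Summing along the closed loop gives (4).

If $K\in\mathcal K_\star$, then $S_KY_KS_K^\top=0$, so $S_KA_K^tE=0$ for all $t$. By (3), the closed-loop output from any $x_0\in\operatorname{im}E$ is orthogonal to $\mathcal L$, so its energy is $V(x_0)$. Thus $v_\star=\operatorname{tr}(E^\top PE)$. ∎

Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\operatorname{im}R$ and $\ker R$. Substitute
$$u=K_0x+U_1(U_1^\top RU_1)^{-1/2}u^{(1)}+U_2u^{(2)}.$$
By Lemma 2.2, $v-v_\star$ is the $\mathcal H_2$ cost of the **normal form**
$$x_{t+1}=A_0x_t+Ju^{(1)}_t+B_0u^{(2)}_t+Ew_t,\qquad z_t=u_t^{(1)}, \tag{5}$$
where $A_0=A+BK_0$, $J=BU_1(U_1^\top RU_1)^{-1/2}$ and $B_0=BU_2$. The change of gain coordinates is affine and invertible, so it changes distances and gradient norms only by constant factors.

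We therefore work with (5). We write a gain as $u^{(1)}=Nx$, $u^{(2)}=Lx$, and put
$$M=A_0+B_0L,\qquad \mathcal C=[\,E\ \ ME\ \cdots\ M^{n-1}E\,].$$
Then $A_K=M+JN$ and $\delta=\|N\Phi_KE\|_{\mathcal H_2}$. The matrix $M$ need not be Schur. By the Cayley–Hamilton theorem, $M\mathcal C=\mathcal C\Omega$ for some $\Omega$ with $\|\Omega\|\lesssim1$.

### 2.2. Properties of the normal form

**Lemma 2.3** (Krylov estimates). *A stabilizing gain is optimal if and only if $N\mathcal C=0$. Moreover:*

1. *$\|A_K^tE-M^tE\|\lesssim\delta$ for $t<n$, and $\|N\mathcal C\|\lesssim\delta$.*
2. *For $|\lambda|=1$ and every orthogonal projector $\Pi$,*
$$\|\Pi^\perp\Phi_K(\lambda)E\|\lesssim\|\Pi^\perp\mathcal C\|+\delta,\qquad \|N\Phi_K(\lambda)\mathcal C\|\lesssim\delta.$$

*Proof.* We have
$$A_K^tE-M^tE=\sum_{s<t}M^{t-1-s}J\,NA_K^sE=\sum_{s<t}A_K^{t-1-s}J\,NM^sE.$$
Since $\|NA_K^sE\|\le\delta$ for every $s$, the first sum gives item 1. The second sum shows that $N\mathcal C=0$ implies $NA_K^tE=0$ for all $t$, which completes the characterization of optimality.

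By Cayley–Hamilton, $\Phi_K(\lambda)=\sum_{k<n}\alpha_k(\lambda)A_K^k$ with $|\alpha_k(\lambda)|\lesssim1$ on the unit circle. Item 2 now follows from item 1. ∎

**Lemma 2.4** (Weighted gradient bound). *We have $\delta\lesssim\|S_KY_K^{1/2}\|$. In particular,*
$$\delta^2\lesssim g,\qquad \lambda_{\min}(Y_K)^{1/2}\,\delta\lesssim g. \tag{6}$$

*Proof.* Let $\mathcal X$ be the stabilizable subspace of $(A_0,B_0)$, that is, the set of states that $u^{(2)}$ alone can drive to zero asymptotically. It is $A_0$-invariant and contains $\operatorname{im}B_0$. Choose $L_{\rm s}$ so that $A_0+B_0L_{\rm s}$ is Schur on $\mathcal X$, and let $\Pi$ be the orthogonal projector onto $\mathcal X$.

At an optimal gain, $M^tE=A_K^tE\to0$, so $\operatorname{im}E\subset\mathcal X$. Hence $\Pi^\perp\mathcal C=0$ for every gain.

Let $x_t$ be a column of $A_K^tE$, and let $z_t=Nx_t$. Both $(z_t)$ and, by Lemma 2.3, $(\Pi^\perp x_t)$ have $\ell_2$ norm $O(\delta)$. Define $e_t\in\mathcal X$ by $e_0=0$ and
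$$e_{t+1}=(A_0+B_0L_{\rm s})e_t+\Pi(A_0\Pi^\perp x_t+Jz_t).$$
This sequence also has $\ell_2$ norm $O(\delta)$.

Since $\Pi^\perp x_{t+1}=\Pi^\perp(A_0\Pi^\perp x_t+Jz_t)$, the sequence $\xi_t=e_t+\Pi^\perp x_t$ is a trajectory of (5) from $0$. Its input is $(z_t,L_{\rm s}e_t)$ and its output is $z_t$. Applying (3) and summing over the columns gives $\delta^2\lesssim\delta\,\|S_KY_K^{1/2}\|$.

Finally, $\|S_KY_K^{1/2}\|^2=\langle S_KY_K,S_K\rangle\lesssim g$, and $\lambda_{\min}(Y_K)^{1/2}\|S_KY_K^{1/2}\|\le\|S_KY_K\|$. ∎

## 3. Distance to the optimal gains

By Lemma 2.3, a stabilizing gain is optimal exactly when some $M$-invariant subspace lies between $\operatorname{im}E$ and $\ker N$. In this section, we construct a nearly invariant subspace and then make it invariant by a small change of the gain. The second step needs care, because feedback can change $M$ only within $\operatorname{im}B_0$.

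### 3.1. Perturbations that feedback can realize

Define the subspaces
$$\mathcal R_0=\{0\},\qquad\mathcal R_1=\operatorname{im}E,\qquad \mathcal R_{t+1}=A_0\mathcal R_t+\operatorname{im}B_0+\operatorname{im}E\quad(t\ge1).$$
They increase with $t$ and are constant from $t=n$ on. They do not depend on the gain, and $M\mathcal R_t\subset\mathcal R_{t+1}$.

The next lemma concerns perturbations that act only in directions the inputs could have reached in time. Such a perturbation can be traded for a feedback, a change of coordinates, and a term in $\operatorname{im}E$.

**Lemma 3.1** (Causal perturbations). *Let $\mathcal V\supset\operatorname{im}E$ be a subspace. Let $M':\mathcal V\to\mathcal V$ and $\Xi:\mathcal V\to\mathcal R_n$ be linear maps with $\|M'\|\lesssim1$ and*
$$\operatorname{im}\big(\Xi (M')^tE\big)\subset\mathcal R_{t+2},\qquad\forall t\ge0. \tag{7}$$
*Then there are linear maps $T,U,W$ on $\mathcal V$, of norm $O(\|\Xi\|)$, such that*
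$$\Xi+MT-TM'=B_0U+EW,\qquad T\operatorname{im}E\subset\operatorname{im}E. \tag{8}$$

*Proof.* Using a basis of $\mathcal R_n$ adapted to the subspaces $\mathcal R_t$, fix linear maps $\mathcal S,\mathcal U,\mathcal W$ on $\mathcal R_n$ such that
$$x=A_0\mathcal Sx+B_0\mathcal Ux+E\mathcal Wx,\qquad \mathcal S\mathcal R_{t+1}\subset\mathcal R_t\quad(t\ge0).$$
These maps do not depend on $K$, and $\mathcal S^n=0$. Put
$$Z=\sum_{k=0}^{n-1}\mathcal S^k\,\Xi\,(M')^k,\qquad T=-\mathcal SZ.$$
Then $\Xi-TM'=Z=-A_0T+B_0\mathcal UZ+E\mathcal WZ$. This is the equation in (8), with $U=\mathcal UZ+LT$ and $W=\mathcal WZ$. By (7), each term $\mathcal S^{k+1}\Xi(M')^kE$ of $-TE$ has its range in $\mathcal R_1$. ∎

Restoring the structure of a perturbed system by transformations close to the identity is a familiar device in backward error analysis [15]. Condition (7) is what makes it available for every plant, whatever its controllability indices.

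### 3.2. Error bounds

We obtain a perturbation satisfying (7) from the staircase algorithm with a deflation tolerance [13, 14].

**Lemma 3.2** (Truncated staircase). *For every $\eta\in(0,1]$, there are a subspace $\mathcal V\supset\operatorname{im}E$, with orthogonal projector $\Pi$, and a map $\Xi:\mathcal V\to\mathcal R_n$ such that:*

1. *$\|\Xi\|\lesssim\eta$, the map $M'=M|_{\mathcal V}-\Xi$ sends $\mathcal V$ into itself, and (7) holds.*
2. *$\Pi=\mathcal CZ$ for some $Z$ with $\|Z\|\lesssim\eta^{-(\dim\mathcal V-r)}$.*

*Proof.* Start a list with an orthonormal basis $q_1,\dots,q_r$ of $\operatorname{im}E$, and give these vectors level $1$. Process the list in order. When $q_i$, of level $\ell$, is processed, let $\rho_i$ be the component of $Mq_i$ orthogonal to all vectors currently in the list.

- If $\|\rho_i\|>\eta$, append $\rho_i/\|\rho_i\|$ with level $\ell+1$, and set $\Xi q_i=0$.
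- Otherwise, set $\Xi q_i=\rho_i$.

Let $\mathcal V$ be the span of the final list. Clearly $\|\Xi\|\lesssim\eta$.

While $q_i$ is processed, all listed vectors have level at most $\ell+1$. By induction, every vector of level $\ell$ lies in $\mathcal R_\ell$. Therefore $\Xi q_i\in\mathcal R_{\ell+1}$, and $M'q_i$ is a combination of listed vectors of level at most $\ell+1$. It follows that the columns of $(M')^tE$ are combinations of vectors of level at most $t+1$, which gives (7).

For item 2, write $q_i=\mathcal Cy_i$, starting with $\|y_i\|\lesssim1$ for $i\le r$. Since $M\mathcal C=\mathcal C\Omega$, each appended vector has such a representation, and appending it multiplies $\max_j\|y_j\|$ by at most $O(1/\eta)$. Exactly $\dim\mathcal V-r$ vectors are appended. ∎

**Theorem 3.3** (Error bounds). *Let Assumption 2.1 hold, and let $d=n-r+1$. For every compact $\mathcal K\subset\mathcal K_{\rm s}$, there is $c>0$ such that, for all $K\in\mathcal K$,*
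$$\operatorname{dist}(K,\mathcal K_\star)\le c\,\big(v(K)-v_\star\big)^{\frac1{2d}}, \tag{9}$$
$$\operatorname{dist}(K,\mathcal K_\star)\le c\,\|\nabla v(K)\|^{\frac1{2d-1}}. \tag{10}$$

*Proof.* We first show that, for every $\eta\in(0,1]$ and the projector $\Pi$ of Lemma 3.2,
$$\operatorname{dist}(K,\mathcal K_\star)\lesssim\eta+\|N\Pi\|. \tag{11}$$
The left side is bounded on $\mathcal K$, so we may assume that the right side is small.

Take $T,U,W$ from Lemma 3.1. They have norm $O(\eta)$, so we may assume $\|T\|\le1/2$. The subspace $\mathcal V'=(I+T)\mathcal V$ contains $(I+T)\operatorname{im}E=\operatorname{im}E$. Let $\Pi'$ be its orthogonal projector, and define a gain $K'$ by
$$L'=L-U(I+T)^{-1}\Pi',\qquad N'=N-N\Pi'.$$
By (8), on $\mathcal V$ we have
$$(A_0+B_0L')(I+T)=M'+\Xi+MT-B_0U=(I+T)M'+EW.$$
Thus $\mathcal V'$ is invariant under $A_0+B_0L'$, contains $\operatorname{im}E$, and lies in $\ker N'$.

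Moreover, $\|L'-L\|\lesssim\eta$ and $\|N\Pi'\|\lesssim\|N\Pi\|+\eta$. Since $\mathcal K$ is compact and $\mathcal K_{\rm s}$ is open, $K'$ is stabilizing. By Lemma 2.3 it is optimal, which proves (11).

Lemmas 2.3 and 3.2 give
$$\|N\Pi\|\lesssim\delta\,\eta^{-(\dim\mathcal V-r)}. \tag{12}$$
To prove (9), we may assume $0<\delta\le1$. Take $\eta=\delta^{1/d}$. Since $\dim\mathcal V-r\le d-1$, we get $\|N\Pi\|\lesssim\eta$, and (11) gives (9).

To prove (10), note that $g=0$ implies $\delta=0$ by (6). So we may assume that $g$ is positive and small. Take $\eta=g^{1/(2d-1)}$. By (6), $\delta\lesssim\eta^{d-1/2}$. There are two cases.

If $\mathcal V\ne\mathbf R^n$, then $\dim\mathcal V-r\le d-2$, and (12) gives $\|N\Pi\|\lesssim\eta^{3/2}$.

If $\mathcal V=\mathbf R^n$, then Lemma 3.2 gives $\sigma_{\min}(\mathcal C)\gtrsim\eta^{d-1}$. The matrix $[\,E\ \cdots\ A_K^{n-1}E\,]$ differs from $\mathcal C$ by $O(\eta^{d-1/2})$. Since $\eta$ is small, it follows that $\lambda_{\min}(Y_K)^{1/2}\gtrsim\eta^{d-1}$. The second bound in (6) now improves the estimate to $\delta\lesssim\eta^d$, and (12) gives $\|N\Pi\|\lesssim\eta$.

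In both cases, (11) gives (10). ∎

The proof is constructive: given the normal form, it rounds a nearly optimal gain to an exactly optimal one. When $v_\star=0$, the theorem says that a gain in $\mathcal K$ with closed-loop norm $\varepsilon$ lies within $O(\varepsilon^{1/d})$ of a stabilizing gain that decouples the disturbance exactly.

The following example is a feedback version of the scalar chain used for deep factorizations in [10].

**Example 3.4** (Sharpness). Fix $1\le r\le n$, and consider the plant with $d$ inputs given by
$$x_i^+=w_i\quad(1\le i\le r),\qquad x_{r+j}^+=u_j\quad(1\le j<d),\qquad z=u_d,$$
where $x^+$ denotes the next state. The gain $0$ is optimal, and $v_\star=0$. For small $s>0$, let $K(s)$ be the gain $u_j=s\,x_{r+j-1}$, $1\le j\le d$.

Both Gramians are diagonal at $K(s)$. Their entries at index $r+j-1$ are $s^{2(d-j+1)}$ for $X$ and $s^{2(j-1)}$ for $Y$. By (2),
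$$v(K(s))=s^{2d},\qquad\nabla v(K(s))=2s^{2d-1}K(1).$$

The Markov parameter $DK(BK)^{d-1}e_r$ is a homogeneous polynomial in $K$ that equals $1$ at $K(1)$. It is therefore nonzero within distance $cs$ of $K(s)$, for some $c>0$. Hence $\operatorname{dist}(K(s),\mathcal K_\star)\asymp s$, and neither exponent in Theorem 3.3 can be increased.

## 4. Gradient dominance

In this section, we bound the excess cost by the gradient. A nearby optimal gain is not enough for this purpose. We need a short direction along which the cost decreases to first order.

### 4.1. A descent direction

Call $\Xi\in\mathbf R^{n\times n}$ *realizable* if (8) holds with $\mathcal V=\mathbf R^n$ and $M'=M$, for some $T,U,W$ of norm $O(\|\Xi\|)$.

**Lemma 4.1** (Scaling the leak out of a subspace). *Let $\mu,\eta\in(0,1]$, and let $\Pi$ be the orthogonal projector onto a subspace containing $\operatorname{im}E$. Suppose that*

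1. *$\Pi=\mathcal CZ$ with $\|Z\|\lesssim1/\mu$;*
2. *$\|\Pi^\perp\mathcal C\|+\delta\lesssim\eta\mu$;*
3. *$\Xi=\Pi^\perp M\Pi$ is realizable.*

*Then $\delta^2\lesssim\eta g$.*

*Proof.* Regard $\psi=\|N(\lambda I-M-JN)^{-1}E\|_{\mathcal H_2}^2$ as a function of four independent matrices $(M,N,J,E)$. Put $F=\Phi_KE$ and $G=NF$. The derivative of $\psi$ is
$$\psi'[\dot M,\dot N,\dot J,\dot E]=2\langle G,\dot G\rangle_{\mathcal H_2},\qquad \dot G=\dot NF+N\Phi_K\big((\dot M+\dot JN+J\dot N)F+\dot E\big).$$
We use three facts:
$$\psi'[MT-TM,\ NT,\ -TJ,\ -TE]=0, \tag{13}$$
$$|\psi'[B_0U,\dot N,0,0]|\lesssim(\|U\|+\|\dot N\|)\,g, \tag{14}$$
$$|\psi'[EW,0,\dot J,E\Theta]|\lesssim(\|W\|+\|\dot J\|+\|\Theta\|)\,\delta^2. \tag{15}$$
Here (13) is invariance under a change of state coordinates, and (14) concerns a change of the gain. In (15), the variation is $\dot G=GWF+N\Phi_K\dot JG+G\Theta$, and every term contains the factor $G$.

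We estimate $\psi'[\Xi,N\Pi,0,0]$ in two ways. First, $\Xi=\Pi^\perp\mathcal C\Omega Z$ and $N\Pi=N\mathcal CZ$ both have norm $O(\eta)$. Take $T,U,W$ as in (8), and note that $TE=E\Theta$ with $\|\Theta\|\lesssim\eta$. Adding (13) gives
$$\psi'[\Xi,N\Pi,0,0]=\psi'[B_0U,\ N\Pi+NT,\ 0,\ 0]+\psi'[EW,\ 0,\ -TJ,\ -E\Theta].$$
By (14) and (15), this is $O(\eta g+\eta\delta^2)$.

Second, add (13) with $T=\Pi^\perp$ instead. Since $\Pi^\perp E=0$ and $M\Pi^\perp-\Pi^\perp M=\Pi M\Pi^\perp-\Xi$, we get
$$\psi'[\Xi,N\Pi,0,0]=\psi'[\Pi M\Pi^\perp,\ N,\ \Pi J-J,\ 0].$$
The variation in the direction on the right is
$$\dot G=G+N\Phi_K\Pi\,(M\Pi^\perp F+JG).$$
By Lemma 2.3, on the unit circle we have $\|N\Phi_K\Pi\|\lesssim\delta/\mu$ and $\|M\Pi^\perp F+JG\|\lesssim\eta\mu$. Hence $\psi'[\Xi,N\Pi,0,0]=2\delta^2+O(\eta\delta^2)$.

Comparing the two estimates gives $\delta^2\lesssim\eta(g+\delta^2)$. Now apply (6). ∎

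### 4.2. The local exponent

Fix $K_\star\in\mathcal K_\star$, let $M_\star$ be the corresponding matrix $M$, and put
$$\nu=n-\operatorname{rank}Y_{K_\star}\le n-r.$$
Thus $\nu$ counts the closed-loop modes that the disturbance does not excite. For $r\ge2$, we use the following condition.

**Assumption 4.2** (Transversality). Every $n\times n$ matrix has the form $TM_\star-M_\star T+B_0U+EW$ with $T\operatorname{im}E\subset\operatorname{im}E$.

This holds, for instance, if $\operatorname{im}B_0+\operatorname{im}E=\mathbf R^n$. For a generic plant with $m>q$, it holds at every optimal gain (Proposition A.1).

**Theorem 4.3** (Gradient dominance). *Let $K_\star\in\mathcal K_\star$. Suppose that $r=1$, or that Assumption 4.2 holds. Then there is $c>0$ such that*
$$\big(v(K)-v_\star\big)^{1-\frac1{2\nu+2}}\le c\,\|\nabla v(K)\| \tag{16}$$
*for all $K$ in a neighborhood of $K_\star$.*

*Proof.* For $K$ near $K_\star$, we will construct bounded numbers $\mu_0,\dots,\mu_\nu\ge0$ and orthogonal projectors $\Pi_0,\dots,\Pi_\nu$ whose ranges contain $\operatorname{im}E$. They will satisfy $\mu_0\gtrsim1$ and, with $\mu_{\nu+1}=0$, whenever $\mu_j>0$,
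$$\Pi_j=\mathcal CZ_j\ \text{ with }\ \|Z_j\|\lesssim1/\mu_j,\qquad\|\Pi_j^\perp\mathcal C\|\lesssim\mu_{j+1},\qquad \Pi_j^\perp M\Pi_j\text{ is realizable}. \tag{17}$$

This suffices. Assume $0<\delta\le1$, and put $\eta=\delta^{1/(\nu+1)}$. Let $j$ be the least index with $\mu_{j+1}\le\eta^{j+1}$. Then $\mu_j\gtrsim\eta^j$ and $\delta\le\eta^{j+1}$. Lemma 4.1, with $\mu=\eta^j$, gives $\delta^{2-1/(\nu+1)}\lesssim g$, which is (16).

In both constructions, we use that $M_\star^tE=A_{K_\star}^tE$ for all $t$. Hence $\mathcal C$ has rank $n-\nu$ at $K_\star$.

*The transversal case.* Surjectivity is an open condition, so near $K_\star$ every matrix is realizable, with a uniform constant. Let $Q$ be the orthogonal projection onto $(\operatorname{im}E)^\perp$. Let $s_1\ge\dots\ge s_{n-r}$ be the singular values of $Q\mathcal C$, and put $s_0=1$.

For $i=n-r-\nu+j$, let $\mu_j=s_i$. Let $\Pi_j$ project onto the sum of $\operatorname{im}E$ and the first $i$ left singular directions. Then $\mu_0\gtrsim1$ near $K_\star$, and $\|\Pi_j^\perp\mathcal C\|\lesssim\mu_{j+1}$. Each of these singular directions has the form
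$$Q\mathcal Cy/s_k=\big(\mathcal Cy-(I-Q)\mathcal Cy\big)/s_k,\qquad\|y\|=1,\quad k\le i.$$
Since $(I-Q)\mathcal Cy\in\operatorname{im}E$, this gives the bound on $Z_j$.

*The case $r=1$.* Here $E$ is a vector $e$. Choose an orthonormal basis $q_1=e/\|e\|,q_2,\dots,q_n$ in which $M$ is upper Hessenberg, with subdiagonal entries $h_i=q_{i+1}^\top Mq_i\ge0$. Put $\sigma_1=1$ and $\sigma_i=h_1\cdots h_{i-1}$, so that $\sigma_k\lesssim\sigma_l$ for $k\ge l$.

For $i=n-\nu+j$, let $\mu_j=\sigma_i$, and let $\Pi_j$ project onto $\operatorname{span}(q_1,\dots,q_i)$. The first $n-\nu$ Krylov vectors are independent at $K_\star$. Near $K_\star$, the number $\|e\|\mu_0$ is the distance from the last of them to the span of the others, so $\mu_0\gtrsim1$.

Expand $q_k^\top M^te$ as a sum of products of entries of the Hessenberg matrix. Every nonzero product contains $h_1,\dots,h_{k-1}$. Thus $\|q_k^\top\mathcal C\|\lesssim\sigma_k$, and so $\|\Pi_j^\perp\mathcal C\|\lesssim\mu_{j+1}$.

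Next, the recurrence
$$\sigma_{k+1}q_{k+1}=M(\sigma_kq_k)-\sum_{l\le k}(q_l^\top Mq_k)\,h_l\cdots h_{k-1}\,(\sigma_lq_l)$$
shows that $\sigma_kq_k$ is a bounded combination of $e,\dots,M^{k-1}e$. This gives the bound on $Z_j$.

Finally, $\Xi=\Pi_j^\perp M\Pi_j$ is zero if $i=n$, and equals $h_iq_{i+1}q_i^\top$ otherwise. In the latter case it annihilates $M^te$ for $t<i-1$. If $\sigma_i>0$, its range lies in $\operatorname{span}(e,\dots,M^ie)\subset\mathcal R_{i+1}$. So (7) holds with $M'=M$, and $\Xi$ is realizable by Lemma 3.1. ∎

The exponent is sharp for every $r\ge1$ and $\nu\ge0$. Indeed, Example 3.4 satisfies Assumption 4.2 at $K_\star=0$, with $\nu=d-1$, and the two sides of (16) have the same order along $K(s)$.

If the hypothesis holds at every optimal gain, then (6) and a finite covering give $(v-v_\star)^{1-1/(2d)}\lesssim\|\nabla v\|$ on every compact subset of $\mathcal K_{\rm s}$. For a single disturbance, the worst-case exponent over all plants with $n$ states is therefore exactly $1-1/(2n)$.

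**Remark 4.4** (Both singularities are needed). If $\nu=0$, apply Lemma 4.1 with $\Pi=I$. If $B_0=0$, for instance when $D^\top D\succ0$, then $\mathcal C$ does not depend on $K$, and we let $\Pi$ project onto its range. In both cases $\Xi=0$, and we may take $\mu=1$ and $\eta=\delta$. This gives the PL inequality $\delta\lesssim g$ near $K_\star$, without Assumption 4.2. So the PL inequality can fail at $K_\star$ only if the plant has cost-free inputs and the Gramian is singular.

### 4.3. Rate of gradient descent

The passage from (16) to a convergence rate is standard [16].

**Corollary 4.5** (Local rate). *Suppose that (16) holds near $K_\star$ with $\nu\ge1$. For a sufficiently small step size $\gamma$, gradient descent started sufficiently close to $K_\star$ converges to some $K_\infty\in\mathcal K_\star$, and its iterates satisfy*
$$v(K_k)-v_\star=O(k^{-1-1/\nu}),\qquad\|K_k-K_\infty\|=O(k^{-1/(2\nu)}).$$
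*Both rates are attained in Example 3.4.*

*Proof.* Put $f_k=v(K_k)-v_\star$, $g_k=\|\nabla v(K_k)\|$ and $\beta=1/(2\nu+2)$. While the iterates stay near $K_\star$, smoothness gives $f_k-f_{k+1}\ge\gamma g_k^2/2$. Concavity of $f\mapsto f^\beta$ and (16) then give
$$f_k^\beta-f_{k+1}^\beta\gtrsim\gamma g_k=\|K_{k+1}-K_k\|.$$
Thus the path from $K_k$ onward has length $O(f_k^\beta)$, so it stays in the neighborhood and converges.

Also, $f_{k+1}\le f_k-c'f_k^{2-2\beta}$ for some $c'>0$. This gives $f_k=O(k^{-1/(1-2\beta)})$, and both rates follow.

In Example 3.4, the iterates from $K(s_0)$ are $K(s_k)$, where $s_{k+1}=s_k-2\gamma s_k^{2\nu+1}$. Hence $s_k\asymp k^{-1/(2\nu)}$. ∎

The length estimate also shows that (16) implies
$$\operatorname{dist}(K,\mathcal K_\star)\lesssim(v(K)-v_\star)^{\frac1{2\nu+2}}\quad\text{near }K_\star. \tag{18}$$

## 5. Distributionally robust $\mathcal H_2$ synthesis

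In this section, we return to the original plant (1) and put $\Gamma_K=E^\top X_KE$. The robust cost of [1] has the form
$$v^{\rm D}(K)=\max_{\Sigma\in\mathcal Q}\langle\Sigma,\Gamma_K\rangle,$$
where $\mathcal Q$ is a nonempty compact convex set of covariance matrices. We use two results of [1].

- The Clarke subdifferential $\partial v^{\rm D}(K)$ consists of the gradients at $K$ of the standard costs with disturbance matrices $E\Sigma^{1/2}$, where $\Sigma$ ranges over the maximizers [1, Prop. 3.5].
- Every Clarke stationary gain minimizes $v^{\rm D}$ [1, Thm. 3.6].

Put $\Gamma_\star=E^\top PE$. By (4), $\Gamma_K-\Gamma_\star$ is positive semidefinite with trace $\delta^2$.

**Corollary 5.1** (Robust costs). *Suppose that every maximizer of $\langle\Sigma,\Gamma_\star\rangle$ over $\mathcal Q$ is positive definite. Then the set of minimizers of $v^{\rm D}$ is $\mathcal K_\star$. Theorems 3.3 and 4.3 hold with $v^{\rm D}-\min v^{\rm D}$ in place of $v-v_\star$, and with $\operatorname{dist}(0,\partial v^{\rm D}(K))$ in place of $\|\nabla v(K)\|$.*

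*Proof.* Let $\Sigma_\star$ and $\Sigma_K$ be maximizers for $\Gamma_\star$ and $\Gamma_K$. Then
$$\langle\Sigma_\star,\Gamma_K-\Gamma_\star\rangle\le v^{\rm D}(K)-\langle\Sigma_\star,\Gamma_\star\rangle\le\langle\Sigma_K,\Gamma_K-\Gamma_\star\rangle .$$
Hence $v^{\rm D}(K)-\min v^{\rm D}\asymp\delta^2$. This identifies the minimizers and gives (9).

By compactness, there are $\delta_0,\kappa>0$ such that every $\Sigma_K$ satisfies $\Sigma_K\succeq\kappa I$ when $\delta\le\delta_0$. The constants in Sections 2–4 depend on $E$ only through its range and bounds on its nonzero singular values. The set $\mathcal K_\star$, the number $\nu$ and Assumption 4.2 depend only on its range. So (10) and (16) hold uniformly for the disturbance matrices $E\Sigma_K^{1/2}$, whose excess costs are comparable to $\delta^2$.

On the compact set where $\delta\ge\delta_0$, no gain is Clarke stationary. Since the subdifferential is upper semicontinuous, its distance from $0$ is bounded below there, and (10) is immediate. ∎

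The proof also applies to the Frobenius, Kullback–Leibler and Wasserstein balls of [1, Sec. 4], when the nominal covariance is positive definite and $\Gamma_\star\neq0$. There the robust cost is analytic, and its gradient is given by a positive definite worst-case covariance that depends continuously on $K$.

## 6. Final Remarks

We determined the worst-case Hölder exponents with which the excess $\mathcal H_2$ cost and its gradient control the distance to the optimal gains, for all plants whose optimum is attained. The exponents depend only on the number of state directions that the disturbance does not enter directly. We close with the limitations of these results.

**Nongeneric plants with several disturbances.** Theorem 3.3 covers these plants, but Theorem 4.3 does not. Example A.3 shows that (16) can fail for them. We do not know whether the weaker inequality with exponent $1-1/(2d)$ always holds. The only explicit gradient dominance that we prove for all plants is $v-v_\star\lesssim\|\nabla v\|$, in (6).

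**Compact sets and constants.** Our constants depend on the plant and on the compact set of gains. With a singular Gramian, the cost need not blow up at the boundary of $\mathcal K_{\rm s}$, and gradient flow can reach that boundary even for a positive definite control penalty [18]. Corollary 4.5 is therefore a local statement.

**Singular worst-case covariances.** Without the hypothesis of Corollary 5.1, the robust cost may have additional minimizers. Its growth can then depend on the shape of the ambiguity set.

## Appendix A. Auxiliary results

### A.1. Transversality is generic

We use the following fact [17]. For a generic nonsquare pencil $\mathcal P(\lambda)=\lambda P_1-P_0$, every pencil of the same size has the form $Z_1\mathcal P-\mathcal PZ_2$ with constant matrices $Z_1,Z_2$. This property is invariant under strict equivalence.

**Proposition A.1** (Generic plants). *Fix the dimensions of (1). For generic data, $B_0=0$ if $m\le q$, and Assumption 4.2 holds at every optimal gain if $m>q$. In both cases, (16) holds at every optimal gain.*

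*Proof.* If $m\le q$, then generically $D^\top D\succ0$, and Remark 4.4 applies.

Let $m>q$. We may assume $r<n$, since otherwise Assumption 4.2 is trivial. Generically, $D$ has full row rank and the pair $(A-BD^+C,\,BU_2)$ is controllable, where $U_2$ spans $\ker D$. Every state can then be driven to zero with zero output. Hence $P=0$, $A_0=A-BD^+C$ and $B_0=BU_2$.

Let $Q$ have full row rank and kernel $\operatorname{im}E$. For fixed $C,D,E$, the pencil $[\,Q(\lambda I-A_0),\ -QB_0\,]$ has an arbitrary constant coefficient as $(A,B)$ varies. Every pencil of this size whose leading coefficient has full row rank is strictly equivalent to one of these. So, for generic data, this pencil has the property above. The same then holds for the strictly equivalent pencil
$$\mathcal P=[\,Q(\lambda I-M_\star),\ -QB_0\,].$$

Given $\Xi$, solve $Z_1\mathcal P-\mathcal PZ_2=[\,Q\Xi,\ 0\,]$, and let $(-T;\,U)$ be the first block column of $Z_2$. The coefficient of $\lambda$ gives $Z_1Q=-QT$, so $T$ preserves $\operatorname{im}E$. The constant coefficient gives $Q(TM_\star-M_\star T+B_0U)=Q\Xi$, as required. ∎

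### A.2. The worst case is stable under perturbation

**Proposition A.2** (An open set of worst-case plants). *Let $r<n$. For every plant sufficiently close to that of Example 3.4, the exponent in (9) cannot be increased.*

*Proof.* For such a plant, $\operatorname{im}E$ and $B\ker D$ are complementary. Use coordinates $x=(a,b)$ along these subspaces, close to the original ones, in which $E=[\,I;\,0\,]$. The pair $(z,b^+)$ depends on $u$ through an invertible matrix, so it can serve as the new input. The remaining dynamics are
$$a^+=A_1a+A_2b+A_3z+w,$$
with small $A_1,A_2,A_3$.

Write a gain as $z=N_1a+N_2b$ and $b^+=L_1a+L_2b$. The zero gain is stabilizing and has zero cost. For small gains, the closed-loop map is
$$\big(N_1+N_2(\lambda I-L_2)^{-1}L_1\big)F_a(\lambda),$$
where $F_a$ is the transfer function from $w$ to $a$. On the unit circle, $F_a^{-1}$ is within $1/2$ of $\lambda I$, while in Example 3.4 it equals $\lambda I$. So, near the zero gain, the cost agrees with that of Example 3.4 up to constant factors. ∎

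### A.3. The corank formula needs a hypothesis

**Example A.3** (Two disturbances). Consider
$$x_1^+=w_1,\quad x_2^+=w_2,\quad x_3^+=u_1,\quad x_4^+=x_2,\quad x_5^+=u_2,\quad x_6^+=x_5,\quad z=u_3.$$
For small $s\ge0$, let $K(s)$ be the gain
$$u_1=x_4+sx_1,\qquad u_2=sx_2-s(x_6-sx_3),\qquad u_3=s(x_5-sx_4).$$
The gain $K(0)$ is optimal with zero cost. Its reachable subspace is $\operatorname{span}(e_1,\dots,e_4)$, so $\nu=2$.

Under $K(s)$, an impulse in $w_2$ produces no output. An impulse in $w_1$ produces the nonzero outputs $s^4,-s^5,s^6,\dots$. Hence $v(K(s))=s^8/(1-s^2)$.

We claim that no optimal gain $K'$ lies within $cs$ of $K(s)$, when $c$ and $s>0$ are small. Suppose otherwise. Let $A'=A_{K'}$, and let $\ell$ be the last row of $K'$, normalized so that $\ell_5=1$. Then $\ell_3$ and $\ell_6$ are $O(c)$.

The vectors $e_1,e_2,A'e_1,A'e_2$ are independent and have zero sixth coordinate. The sixth coordinate of $(A')^2e_2$ is $s+O(cs)\neq0$. So the reachable subspace has dimension at least five. It lies in $\ker\ell$, and therefore equals $\ker\ell$.

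It follows that $\ell A'=\lambda\ell$ for a real $\lambda$. The fifth and sixth coordinates of this equation read
$$\lambda=\ell_6+O(cs),\qquad\lambda\ell_6=-s+O(cs).$$
Together they give $\ell_6^2=-s+O(cs)<0$, a contradiction.

Thus $\operatorname{dist}(K(s),\mathcal K_\star)\gtrsim s$, while $v(K(s))\asymp s^8$. This contradicts (18) with $\nu=2$, so (16) fails at $K(0)$.

## References

[1] A. Sharifi Kolarijani, P. Mohajerin Esfahani, T. Keviczky, and M. A. Sharifi Kolarijani. Benign geometry and distributional robustness of $\mathcal H_2$ synthesis. arXiv:2609.24421, 2026.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. Preprint, 2019.

[4] Y. Watanabe and Y. Zheng. Gradient dominance in the linear quadratic regulator: A unified analysis for continuous-time and discrete-time systems. Preprint, 2026.

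[5] H. L. Trentelman and A. A. Stoorvogel. Sampled-data and discrete-time $H_2$ optimal control. *SIAM J. Control Optim.*, 33, 1995.

[6] B. M. Chen, A. Saberi, Y. Shamash, and P. Sannuti. Construction and parameterization of all static and dynamic $H_2$-optimal state feedback solutions for discrete-time systems. *Automatica*, 30, 1994.

[7] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 1979.

[8] R. Ma and S. H. Q. Li. On the gap between $H_2$ optimal control and disturbance decoupling. arXiv:2603.20438, 2026.

[9] C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

[10] A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

[11] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 87, 2005.

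[12] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 2000.

[13] C. C. Paige. Properties of numerical algorithms related to computing controllability. *IEEE Trans. Automat. Control*, 26, 1981.

[14] P. Van Dooren. The generalized eigenstructure problem in linear system theory. *IEEE Trans. Automat. Control*, 26, 1981.

[15] P. Van Dooren and P. Dewilde. The eigenstructure of an arbitrary polynomial matrix: Computational aspects. *Linear Algebra Appl.*, 50, 1983.

[16] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

[17] J. W. Demmel and A. Edelman. The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. *Linear Algebra Appl.*, 230, 1995.

[18] K. Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
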